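# A Local Rigidity Theorem for Recursive Identification of Analytic Markov Controlled Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Certainty-equivalent optimization of a Markov reward process relies on a recursive estimator that converges whichever controls the optimizer selects. For a scalar parameter, monotone transition probabilities provide one. We determine what a vector parameter requires. We treat real-analytic finite-state models of constant rank, near a given parameter value, under a transversality condition on the controls. When the uncertainty enters through a single probability, this condition holds as soon as some design has nonsingular information and the controls can turn the gradient of that probability in two independent directions.

We prove that three properties are equivalent:

- Some locally stable stochastic approximation, with any finite number of auxiliary variables, is consistent under all persistently exciting policies.
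- No design gives the expected log-likelihood a false local maximum.
- One change of coordinates makes the sets of indistinguishable parameters affine, for all controls at once.

A test on second derivatives decides whether these properties hold. When they fail, the closest false maxima, over designs with information at least $\kappa$, lie at a distance of exact order $\sqrt\kappa$ from the true parameter. With a single scalar control the equivalence is false.

## INTRODUCTION

Simulation-based gradient methods such as that of (Marbach and Tsitsiklis, 2001) optimize a Markov reward process with little memory, but they need a model of its transition probabilities. The source paper for this work, building on (Campos-Nanez and Patek, 2005), couples that method with a stochastic approximation for an unknown scalar parameter. Its key observation is that monotone transition probabilities make the mean update point towards the true value under *every* control. The estimator can then be attached to an optimizer without regard to what the optimizer does. Most models have several unknowns, so it is natural to ask which of them permit this separation.

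The classical theory of adaptive Markov control avoids the question by maximizing the likelihood globally (Mandl, 1974; Borkar and Varaiya, 1979). Recursive methods generally reach only stationary points (Ljung and Söderström, 1983), and false maxima have been excluded one model class at a time, as in (Åström and Söderström, 1974). Global convergence results for nonlinear parameterizations typically assume a monotone function of expressions linear in the parameter (Tyukin et al., 2007; Kakade et al., 2011; Boffi and Slotine, 2021; Zhang et al., 2026). On the negative side, noisy data can give nonlinear least squares several minima (Demidenko, 2000), and a design with nonsingular information can fail to identify the parameter (Pázman and Pronzato, 2014). We know of no earlier result showing that linear structure is *necessary* for a general, correctly specified model.

Theorem 9 is such a converse, for analytic models satisfying Assumptions 1–3 below. If a locally stable recursion is consistent under all exciting policies on even one neighborhood of a parameter value, then in suitable coordinates near that value the level sets of the transition matrix are affine subspaces. In that case the plain likelihood recursion works in those coordinates. Otherwise gain matrices and auxiliary variables do not help, and failure occurs already with independent, identically distributed controls. If one probability is uncertain, two controls suffice for this rigidity, however many parameters there are.

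The geometric part of the proof draws on classical ideas: the third-derivative criterion of (Douglas, 1928), Cartan's axiom of planes, and the flatness theorem of (Weyl, 1921). The closest geometric results we know are the flatness criterion for families with one hypersurface tangent to each contact element (Hachtroudi, 1937; Chern, 1975), and the linearity of algebraic systems of curves of index one (Enriques, 1893). Our families are local, need not be algebraic, and can be far smaller than Hachtroudi's.

The next section sets up the model and treats the affine case. We then prove the converse, quantify it, and examine models with one control. A queueing example closes the paper.

## MARKOV REWARD PROCESSES WITH AN UNKNOWN VECTOR PARAMETER

Consider a chain on a finite set $S$ with transition matrix $P(u,\theta)$. The control $u$ lies in a connected open set $\mathcal U\subset\mathbb R^K$, and the parameter $\theta$ lies in an open set $\Theta\subset\mathbb R^d$. The controller uses a compact set $U\subset\mathcal U$ with nonempty interior. We write $\theta^*$ for the true parameter and fix a reference value $\theta^\circ\in\Theta$. Rewards affect identification only through the choice of controls, so we leave them unspecified. Throughout, $c$ and $C$ are positive constants that may change from line to line.

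**Assumption 1.** We have $P(u,\theta)=\mathcal P(u,q(u,\theta))$, where $q$ takes values in $\mathbb R^m$. The matrices $\mathcal P(u,x)$ are stochastic, irreducible and smooth in $(u,x)$, with a fixed pattern of zeros. The map $x\mapsto\mathcal P(u,x)$ is injective and has an injective derivative.

Thus $q$ lists the quantities that can be learned while the control is held fixed.

**Assumption 2.** The map $q$ is real-analytic, and $A(u,\theta)=\partial_\theta q(u,\theta)$ has rank $m$ on $\mathcal U\times\Theta$.

Put $L(u,\theta)=\ker A(u,\theta)$ and $Q(u,\theta)=\partial_\theta^2q(u,\theta)$. A control $u$ is *blind* to a subspace $\Pi$ at $\theta$ if $\Pi\subset L(u,\theta)$. It is *regularly blind* if, in addition, $u$ is interior to $U$ and the map $u'\mapsto A(u',\theta)|_\Pi\in\mathrm{Hom}(\Pi,\mathbb R^m)$ has a surjective derivative at $u$. Both properties pass to subspaces of $\Pi$. For a vector $w$, they refer to the line $\mathbb Rw$.

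**Assumption 3.** There are a two-dimensional subspace $\Pi^\circ$ and controls $u^1,\dots,u^r$, regularly blind to $\Pi^\circ$ at $\theta^\circ$, such that $\bigcap_jL(u^j,\theta^\circ)=\Pi^\circ$.

This implies $d\ge m+2$, so no single control identifies the parameter. For $m=1$ the assumption is mild.

**Lemma 4.** *Let $m=1$, let Assumption 2 hold, and put $a(u)=\nabla_\theta q(u,\theta^\circ)$. Suppose that the vectors $a(u)$, $u\in\mathcal U$, span $\mathbb R^d$, and that*
$$T(u)=\mathrm{span}\{a(u),\partial_{u_1}a(u),\dots,\partial_{u_K}a(u)\}$$
*has dimension at least three for some $u$. Then Assumption 3 holds.*

*Proof.* A space $T(u)$ of dimension at least three can be completed to $\mathbb R^d$ by $d-3$ vectors of the form $a(u')$. Hence the condition that $T(u^1),a(u^2),\dots,a(u^{d-2})$ span $\mathbb R^d$ holds at one point of $\mathcal U^{d-2}$. By analyticity it holds on a dense open set. The same is true after any permutation of the indices, and for the condition that $a(u^1),\dots,a(u^{d-2})$ are independent.

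Choose interior points of $U$ satisfying all these conditions, and let $\Pi^\circ$ be the plane orthogonal to the $a(u^j)$. If $w\in\Pi^\circ$ and $\partial_u(a\cdot w)$ vanishes at $u^j$, then $w$ is orthogonal to $T(u^j)$ and to every $a(u^i)$, so $w=0$. This is the required surjectivity at $u^j$. ∎

Fix a nonzero $w^\circ\in\Pi^\circ$. Assumption 3 has three consequences.

- **(F1)** For $(\theta,\Pi)$ near $(\theta^\circ,\Pi^\circ)$, there are finitely many controls regularly blind to $\Pi$ at $\theta$ whose kernels meet exactly in $\Pi$.
- **(F2)** For $(\theta,w)$ near $(\theta^\circ,w^\circ)$, there are finitely many controls, depending smoothly on $(\theta,w)$, that are regularly blind to $w$ at $\theta$ and whose kernels meet exactly in $\mathbb Rw$.
- **(F3)** There are finitely many controls in $U$ whose kernels at $\theta^\circ$ meet in $\{0\}$.

Indeed, $A(u,\theta^\circ)|_{\Pi^\circ}$ takes every small value as $u$ varies near $u^1$. We can therefore add to $u^1,\dots,u^r$ a control that is regularly blind to $w^\circ$ but not blind to $\Pi^\circ$. This gives (F2) at $(\theta^\circ,w^\circ)$. Adding one more control, not blind to $w^\circ$, gives (F3). The implicit function theorem and the lower semicontinuity of rank give (F1) and (F2) at nearby points.

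### The Expected Log-Likelihood

Controls are changed at the visits to a marked state. Let $u_n\in U$ be the control in the $n$-th regenerative cycle, $Y_n$ the observed cycle, and $\mathcal F_n$ the history before $u_n$ is chosen. A *policy* is any nonanticipating, possibly randomized, rule for choosing $u_n$. It is *exciting* on $\Omega\subset\Theta$ if, for some $\kappa>0$,
$$E\big[\,|q(u_n,\theta)-q(u_n,\theta')|^2\mid\mathcal F_n\big]\ge\kappa|\theta-\theta'|^2\qquad\text{for all }n\text{ and all }\theta,\theta'\in\Omega .$$

A *design* is a finitely supported probability $\nu$ on $U$. We identify it with the policy that draws the controls independently from $\nu$. It is *informative* at $\theta$ if
$$M_\nu(\theta)=\sum_u\nu(u)A(u,\theta)^{\top}A(u,\theta)$$
is nonsingular. A *region* is an open neighborhood $\Omega\subset\Theta$ of $\theta^\circ$ on which some design is exciting. By (F3), every small enough neighborhood is a region.

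Up to a constant, the expected log-likelihood of a cycle is $-D_u(\theta)$, where
$$D_u(\theta)=\sum_iN_i(u,\theta^*)\sum_jp_{ij}(u,\theta^*)\log\frac{p_{ij}(u,\theta^*)}{p_{ij}(u,\theta)}$$
and $N_i>0$ is the expected number of visits to $i$ in a cycle. Put $D_\nu=\sum_u\nu(u)D_u$. A *false maximum* of $\nu$ is a local maximum of $-D_\nu$ at which $D_\nu>0$.

We abbreviate
$$v=\theta^*-\theta,\qquad e=q(u,\theta^*)-q(u,\theta),\qquad A=A(u,\theta).$$
The function $D_u$ is nonnegative and vanishes exactly when $e=0$. Taylor's formula gives
$$-\nabla D_u(\theta)=A^{\top}\big(\mathcal I\,e+O(|e|^2)\big),\tag{1}$$
uniformly for $u\in U$ and $\theta,\theta^*$ near $\theta^\circ$. Here $\mathcal I=\mathcal I(u,\theta)$ is the Fisher information of a cycle with respect to $x$. It is positive definite by Assumption 1.

Call the model *flat* at $\theta^\circ$ if there are smooth coordinates near $\theta^\circ$, ranging over a ball centered at $\theta^\circ$, in which $q(u,\cdot)$ is constant on each set $\theta+L(u,\theta)$, for every $u\in U$. The same coordinates must serve all controls. For $m=1$, flatness says that $q(u,\cdot)$ is strictly monotone or constant along every segment. It is thus a vector form of the monotonicity assumption in the source paper.

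**Lemma 5.** *Let Assumptions 1 and 2 hold, and let the model be flat. In flat coordinates there is a ball $\Omega$ about $\theta^\circ$ such that*
$$-v\cdot\nabla D_u(\theta)\ge c|e|^2\qquad\text{for all }u\in U\text{ and }\theta,\theta^*\in\overline\Omega .$$

*Proof.* Split $v=v_L+v_\perp$ orthogonally, with $v_L\in L(u,\theta)$. Since $A$ has full rank and $U$ is compact, $|v_\perp|\le C|Av|$. Flatness gives
$$e=q(u,\theta+v_L+v_\perp)-q(u,\theta+v_L)=Av+O(|v|\,|Av|).$$
By (1), $-v\cdot\nabla D_u=(Av)^{\top}\mathcal I\,Av+O(|v|\,|Av|^2)$. The claim follows on a small enough ball. ∎

### Recursive Estimators

A *recursive estimator* on $\Omega$ has a state $\xi_n$ in an open set $\Xi$ of any finite dimension, a continuous output map $\varphi:\Xi\to\Omega$, and the update
$$\xi_{n+1}=\xi_n+\gamma_nH(u_n,\xi_n,Y_n),\qquad\theta_n=\varphi(\xi_n).\tag{2}$$
The stepsizes are positive, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The recursion stops if it leaves $\Xi$. For each $u$ and $\theta^*$, we require $E|H|^2$ to be locally bounded in $\xi$, and the mean $h(u,\xi,\theta^*)=E[H]$ to be continuously differentiable in $\xi$. Put $h_\nu=\sum_u\nu(u)h(u,\cdot,\cdot)$.

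The estimator is *locally stable* if, whenever $\nu$ is informative at $\theta^*\in\Omega$, the field $h_\nu(\cdot,\theta^*)$ has a zero with output $\theta^*$ and a Hurwitz Jacobian. This is the usual local convergence test. The likelihood recursion with a positive definite gain passes it, as does the recursive Gauss–Newton method.

The estimator is *universal* if, for every $\theta^*\in\Omega$, initial state, stepsize sequence and exciting policy, $\theta_n\to\theta^*$ almost surely on the event that $\{\xi_n\}$ stays in a compact subset of $\Xi$.

We use the lemma of (Robbins and Siegmund, 1971) in the following form. If $V_n,X_n\ge0$ are adapted and $E[V_{n+1}\mid\mathcal F_n]\le V_n-X_n+C\gamma_n^2$, then almost surely $V_n$ converges and $\sum X_n<\infty$.

**Corollary 6.** *In the setting of Lemma 5, let $\theta^*\in\Omega$. No design has a false maximum in $\Omega$. The recursion*
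$$\theta_{n+1}=\mathrm{Proj}_{\overline\Omega}\Big[\theta_n+\gamma_n\sum_{(i,j)\text{ in }Y_n}\nabla_\theta\log p_{ij}(u_n,\theta_n)\Big],\tag{3}$$
*run in flat coordinates, converges to $\theta^*$ almost surely under every exciting policy. Without the projection, it is locally stable and universal on $\Omega$.*

*Proof.* At a stationary point of $D_\nu$, Lemma 5 gives $\sum_u\nu(u)|e|^2=0$, so $D_\nu=0$.

The sum in (3) has mean $-\nabla D_{u_n}(\theta_n)$. Its second moment is bounded, because cycle lengths have uniformly geometric tails. The projection does not increase the distance to $\theta^*$, so
$$E[|v_{n+1}|^2\mid\mathcal F_n]\le|v_n|^2-2c\gamma_nE[|e_n|^2\mid\mathcal F_n]+C\gamma_n^2 .$$
Under an exciting policy, $|v_n|$ therefore converges and $\sum\gamma_n|v_n|^2<\infty$. Hence $v_n\to0$.

The unprojected recursion agrees with (3) while it stays in $\Omega$. Its mean field has Jacobian $-\sum_u\nu(u)A^{\top}\mathcal IA$ at $\theta^*$, which is negative definite when $\nu$ is informative. ∎

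## IDENTIFICATION UNDER ARBITRARY CONTROLS

We now show that flat models are the only ones with these properties. Say that $(\theta,w)$ *passes the test* if there is a vector $z\in\mathbb R^d$ such that
$$Q(u,\theta)[w,w]=A(u,\theta)z\tag{4}$$
for every control $u$ that is regularly blind to $w$ at $\theta$. A failure of the test produces two parameter values that an informative design cannot tell apart.

**Lemma 7.** *Let Assumptions 2 and 3 hold. Suppose that $(\theta,w)$ is in the neighborhood of (F2) and fails the test. Then for every small $t>0$ there is a design $\nu_t$ such that*
$$q(u,\theta+tw)=q(u,\theta)\ \text{ on the support of }\nu_t,\qquad M_{\nu_t}(\theta)\succeq ct^2I,\qquad M_{\nu_t}(\theta+tw)\succeq ct^2I .$$

*Proof.* The equations (4) define affine subspaces of $\mathbb R^d$ with empty intersection, so finitely many of them are already inconsistent. Add the controls of (F2) to these, and call the resulting controls $\bar u^1,\dots,\bar u^s$. Stack the matrices $A(\bar u^j,\theta)$ into $G$ and the vectors $Q(\bar u^j,\theta)[w,w]$ into $b$. Then $\ker G=\mathbb Rw$, and $b$ is not in the range of $G$.

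The function
$$t^{-1}\big(q(u,\theta+tw)-q(u,\theta)\big)=A(u,\theta)w+\tfrac t2Q(u,\theta)[w,w]+O(t^2)$$
is smooth across $t=0$. At $(\bar u^j,0)$ it vanishes and has a surjective $u$-derivative. It therefore has zeros $u_t^j=\bar u^j+O(t)$, which lie in $U$. Let $\nu_t$ give these equal weights.

Let $G_t$ and $G_t^*$ stack the matrices $A(u_t^j,\theta)$ and $A(u_t^j,\theta+tw)$, respectively. Both tend to $G$, and
$$G_tw=-\tfrac t2b+O(t^2),\qquad G_t^*w=G_tw+tb+O(t^2)=\tfrac t2b+O(t^2).$$
On $\mathbb R\times w^\perp$, the linear maps $(\alpha,y)\mapsto G_t(\alpha w/t+y)$ converge to $(\alpha,y)\mapsto-\alpha b/2+Gy$, which is injective. Hence $|G_t(\beta w+y)|\ge c(t|\beta|+|y|)$, and the least singular value of $G_t$ is at least $ct$. The same argument applies to $G_t^*$. ∎

The next lemma is the main step.

**Lemma 8.** *Let Assumptions 2 and 3 hold. If every $(\theta,w)$ near $(\theta^\circ,w^\circ)$ passes the test, then the model is flat at $\theta^\circ$.*

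*Proof.* We use one algebraic fact twice. Let $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, be a polynomial map with $F(\eta)$ parallel to $\eta$ on a nonempty open set. Then $F(\eta)=B(\eta)\eta$ everywhere, for a scalar polynomial $B$. Indeed, the identities $\eta_jF_i=\eta_iF_j$ extend to all $\eta$. They show that $\eta_i$ divides $F_i$, with a quotient that does not depend on $i$.

*Step 1: the solution of (4) can be taken quadratic in $w$.* Choose linear coordinates in which $w^\circ=(1,0)\in\mathbb R\times\mathbb R^{d-1}$, and let $(0,\eta^\circ)$ be a nonzero vector of $\Pi^\circ$. For $w=(1,y)$ with $y$ small, (F2) shows that the solution of (4) is unique modulo $w$. Normalize it as $z=(0,f(\theta,y))$. The function $f$ is smooth, since it solves a consistent linear system with smooth data and an injective coefficient matrix.

Take $(\theta,y,\eta)$ near $(\theta^\circ,0,\eta^\circ)$, and let $\Pi$ be spanned by $(1,y)$ and $(0,\eta)$. Each control $u$ supplied by (F1) is regularly blind to $w_t=(1,y+t\eta)$. Thus, for small $t$,
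$$A(u,\theta)\,(0,f(\theta,y+t\eta))=Q(u,\theta)[w_t,w_t].$$
The right side has degree at most two in $t$. So $(0,\partial_y^3f[\eta,\eta,\eta])$ lies in each of these kernels, hence in $\Pi$, and is therefore parallel to $(0,\eta)$. Since $d-1\ge2$, the algebraic fact gives a symmetric bilinear form $B$, smooth in $(\theta,y)$, such that for all $\eta$ and $\zeta$
$$\partial_y^3f[\eta,\eta,\eta]=B(\eta,\eta)\eta,\qquad 3\,\partial_y^3f[\zeta,\eta,\eta]=B(\eta,\eta)\zeta+2B(\eta,\zeta)\eta .$$
The second identity is the polarization of the first.

Differentiate the first identity in $y$ along $\zeta$, and the second along $\eta$. The symmetry of fourth derivatives gives
$$3(\partial_\zeta B)(\eta,\eta)\,\eta=(\partial_\eta B)(\eta,\eta)\,\zeta+2(\partial_\eta B)(\eta,\zeta)\,\eta .$$
For independent $\eta$ and $\zeta$, and then for all of them by continuity,
$$(\partial_\eta B)(\eta,\eta)=0,\qquad3(\partial_\zeta B)(\eta,\eta)=2(\partial_\eta B)(\eta,\zeta).$$
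Polarizing the first equation gives $(\partial_\zeta B)(\eta,\eta)=-2(\partial_\eta B)(\eta,\zeta)$. Together with the second, this yields $\partial_\zeta B=0$. So $B$ does not depend on $y$.

It follows that $f-\frac16B(y,y)y$ has zero third derivative in $y$. Therefore
$$z-\tfrac16B(y,y)\,w=\big(-\tfrac16B(y,y),\ f-\tfrac16B(y,y)y\big)$$
is a polynomial of degree at most two in $y$. Write it as $\Gamma(\theta)[w,w]$, where $\Gamma(\theta)$ is a symmetric bilinear map into $\mathbb R^d$ that is smooth in $\theta$. By homogeneity, $z=\Gamma(\theta)[w,w]$ solves (4) for all $(\theta,w)$ near $(\theta^\circ,w^\circ)$.

*Step 2: extension to all controls.* For $(u,\theta)$ near $(u^1,\theta^\circ)$, the space $L(u,\theta)$ contains a nonempty, relatively open set of vectors near $w^\circ$ to which $u$ is regularly blind. A quadratic map that vanishes on such a set vanishes on all of $L(u,\theta)$. Hence
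$$Q(u,\theta)[X,Y]=A(u,\theta)\,\Gamma(\theta)[X,Y]\qquad\text{for }X,Y\in L(u,\theta).\tag{5}$$
By Assumption 2, the orthogonal projector onto $L(u,\theta)$ is analytic in $u$. Since $\mathcal U$ is connected, (5) holds for every $u\in\mathcal U$ and every $\theta$ near $\theta^\circ$.

*Step 3: curvature.* Define a torsion-free connection near $\theta^\circ$ by $\nabla_XY=\partial_XY+\Gamma[X,Y]$, and let $R$ be its curvature. Fix $u$, and let $X,Y$ be vector fields tangent to the level sets of $q(u,\cdot)$. Differentiating $AY=0$ along $X$ and using (5) gives $A\nabla_XY=0$. So $\nabla_XY$ is tangent to the level sets, and so is $R(X,Y)Y$.

By (F1), $R(X,Y)Y\in\mathrm{span}(X,Y)$ whenever $X,Y$ span a plane near $\Pi^\circ$. The polynomial identity $R(X,Y)Y\wedge X\wedge Y=0$ then holds for all $X$ and $Y$.

Fix $Y\ne0$. The map $X\mapsto R(X,Y)Y$ annihilates $Y$, and it induces a map of $\mathbb R^d/\mathbb RY$ for which every nonzero vector is an eigenvector. The induced map is thus a scalar $\alpha(Y)$. Taking traces shows that $\alpha$ is a quadratic form. By the algebraic fact,
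$$R(X,Y)Y=\alpha(Y)X-\beta(X,Y)Y$$
with $\beta$ bilinear. Setting $X=Y$ gives $\beta(Y,Y)=\alpha(Y)$.

Let $\rho$ be the symmetric part of $\beta$ plus one third of its skew part. Then $2\rho(X,Y)-\rho(Y,X)=\beta(X,Y)$. We claim that
$$R(X,Y)Z=\rho(Y,Z)X-\rho(X,Z)Y-\big(\rho(X,Y)-\rho(Y,X)\big)Z.\tag{6}$$
The difference of the two sides is skew in $(X,Y)$ and vanishes when $Z=Y$, so it is totally skew. Both sides have zero cyclic sum, the left side by the first Bianchi identity. The difference is therefore zero.

*Step 4: straightening.* We apply the following theorem (Weyl, 1921; see also Eisenhart, 1927). In dimension at least three, a smooth torsion-free connection whose curvature has the form (6) is projectively flat. That is, each point has smooth coordinates in which $\Gamma[w,w]$ is a multiple of $w$ for all $w$.

The expression $Q-A\Gamma$ is the covariant Hessian of $q(u,\cdot)$, so (5) remains valid in Weyl's coordinates. There it reads $Q[w,w]=0$ for $w\in L(u,\theta)$. Every level set thus has zero second fundamental form, and each of its components is an open piece of an affine subspace. Within a coordinate ball, the component through $\theta$ is both open and closed in the convex slice of the ball by $\theta+L(u,\theta)$. It therefore equals that slice. ∎

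We can now state the main result.

**Theorem 9.** *Under Assumptions 1–3, the following are equivalent.*

*(a) Some region carries a locally stable, universal recursive estimator.*

*(b) There is a region $\Omega$ in which no design has a false maximum, for any $\theta^*\in\Omega$.*

*(c) The model is flat at $\theta^\circ$.*

*(d) For every $\theta$ near $\theta^\circ$ and every $w$, one vector $z$ satisfies (4) for all $u\in U$ blind to $w$ at $\theta$.*

*If these conditions fail, then for every region $\Omega$ and every locally stable estimator on $\Omega$ there are $\theta^*\in\Omega$, an exciting design and an initial state with the following property. With probability at least $1-C\sum_n\gamma_n^2$, the state stays in a compact subset of $\Xi$ and $\inf_n|\theta_n-\theta^*|>0$. The constant $C$ does not depend on the stepsizes.*

*Proof.* Corollary 6 shows that (c) implies (a) and (b). Under (c), let $\Gamma$ denote the Euclidean connection of the flat coordinates, written in the original ones. The covariant Hessian of $q(u,\cdot)$ vanishes on $L(u,\theta)$, so (5) holds for $u\in U$. This gives (d) with $z=\Gamma[w,w]$. Lemma 8 shows that (d) implies (c).

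Now suppose that (c) fails. Let $\Omega$ be a region, with exciting design $\nu^0$. By Lemma 8, the test fails at pairs $(\theta,w)$ arbitrarily close to $(\theta^\circ,w^\circ)$. Lemma 7 then gives distinct points $\theta$ and $\theta^*=\theta+tw$ in $\Omega$, and a design $\nu$ that is informative at $\theta$. Under each control of $\nu$, the two points generate the same law of cycles. For $0<\varepsilon<1$, the design
$$\nu^\varepsilon=(1-\varepsilon)\nu+\varepsilon\nu^0$$
is exciting on $\Omega$.

*Failure of (b).* The function $D_\nu$ vanishes at $\theta$. This zero is isolated, because $\nu$ is informative there. Choose a closed ball in $\Omega$, centered at $\theta$ and excluding $\theta^*$, on whose boundary $D_\nu>0$. For small $\varepsilon$, the function $D_{\nu^\varepsilon}$ is smaller at the center than anywhere on the boundary. It therefore has a local minimum inside the ball. Its value there is positive, since $\nu^0$ is exciting. This point is a false maximum.

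*Failure of (a).* Take a locally stable estimator. Equality of the cycle laws gives $h_\nu(\cdot,\theta^*)=h_\nu(\cdot,\theta)$. By local stability, this field has a zero with output $\theta$ and a Hurwitz Jacobian. For small $\varepsilon$, the implicit function theorem gives a nearby zero $\bar\xi$ of $h_{\nu^\varepsilon}(\cdot,\theta^*)$, again with a Hurwitz Jacobian, and with $\varphi(\bar\xi)\ne\theta^*$.

Lyapunov's equation provides a positive definite quadratic form $V$ in $\xi-\bar\xi$ such that $\nabla V\cdot h_{\nu^\varepsilon}\le0$ on a small ellipsoid $\{V\le\delta\}\subset\Xi$. We take $\delta$ so small that $\varphi\neq\theta^*$ on this ellipsoid. Start at $\bar\xi$ and draw the controls from $\nu^\varepsilon$. Until the state leaves the ellipsoid,
$$E[V(\xi_{n+1})\mid\mathcal F_n]\le V(\xi_n)+C\gamma_n^2 .$$
So $V(\xi_n)+C\sum_{l\ge n}\gamma_l^2$, stopped at the exit time, is a nonnegative supermartingale. By the maximal inequality, the probability of exit is at most $C\sum_n\gamma_n^2/\delta$. This proves the last assertion. Taking small stepsizes shows that the estimator is not universal. ∎

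### The Amount of Excitation Required

An optimizer that settles down supplies less and less excitation. The next result gives the exact order at which false maxima can then approach the true parameter.

Fix a small ball $\Omega$ about $\theta^\circ$. Let $\Delta(\kappa)$ be the infimum of $|\theta-\theta^*|$ over all $\theta^*\in\Omega$, all designs with $M_\nu(\theta^*)\succeq\kappa I$, and all their false maxima $\theta\in\Omega$.

**Corollary 10.** *Let Assumptions 1–3 hold. If the model is flat at $\theta^\circ$, then $\Delta(\kappa)=\infty$ for all $\kappa>0$. Otherwise $c\sqrt\kappa\le\Delta(\kappa)\le C\sqrt\kappa$ for all small $\kappa>0$.*

*Proof.* The first case follows from Corollary 6. In any model $e=Av+O(|v|^2)$, so (1) gives
$$-v\cdot\nabla D_u(\theta)\ge c|Av|^2-C|Av|\,|v|^2 .$$
At a stationary point of $D_\nu$, averaging and the Cauchy–Schwarz inequality give $(\sum_u\nu(u)|Av|^2)^{1/2}\le C|v|^2$. Since $A(u,\theta^*)v=Av+O(|v|^2)$, it follows that $\sqrt\kappa\,|v|\le C|v|^2$. A false maximum has $v\neq0$, which proves the lower bound.

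For the upper bound, fix a pair $(\theta,w)$ as in the proof of Theorem 9. By Lemma 7, $M_{\nu^\varepsilon}(\theta^*)\succeq\frac12ct^2I$ for $\varepsilon\le\frac12$. The false maximum constructed in that proof lies within $2t|w|$ of $\theta^*$. Take $t=\sqrt{2\kappa/c}$. ∎

### Models with a Single Control

Lemma 4 needs two controls, and this number cannot be lowered. The first argument below is the standard one for unisolvent families (Tornheim, 1950). The second adapts the integral-geometric construction of plane metrics due to Busemann; see (Ambartzumian, 1976).

**Proposition 11.** *Let Assumptions 1 and 2 hold with $K=m=1$ and $d\ge2$, and put $a=\nabla_\theta q$. Suppose that the Wronskian of the components of $a(\cdot,\theta^\circ)$ is nonzero at $u^\circ$. If $U$ is a small enough interval about $u^\circ$, then (b) holds. If $d=2$, then (a) holds as well. For every $d\ge2$, some such model is not flat.*

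*Proof.* We have $e(u)=\bar a(u)\cdot v$, where $\bar a(u)=\int_0^1a(u,\theta+tv)\,dt$. Choose an interval $J=[\alpha,\beta]$ about $u^\circ$ and a ball about $\theta^\circ$ so small that $\det(\bar a(s_0),\bar a'(s_1),\dots,\bar a^{(d-1)}(s_{d-1}))$ is bounded away from zero for all $s_i\in J$ and all $\theta,\theta^*$ in the ball. By Rolle's theorem, a nontrivial combination of the components of $\bar a$ then has at most $d-1$ zeros in $J$, counted with multiplicity. This includes the case $\bar a=a(\cdot,\theta)$. Take $U$ in the interior of $J$, and let $\Omega$ be a smaller concentric ball. By (1), we may assume that $-\nabla D_u=\tau e\,a$, with $\tau$ continuous and positive.

*Property (b).* Let $\theta\ne\theta^*$. Choose $v'\ne0$ so that $a(\cdot,\theta)\cdot v'$ has the zeros of $e$ in $U$, with the same multiplicities, and enough zeros in $J\setminus U$ to make $d-1$ in all. It has no further zeros. After a possible change of sign, it therefore has the sign of $e$ throughout $U$. Then $v'\cdot\nabla D_\nu(\theta)<0$ unless $D_\nu(\theta)=0$.

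*Property (a) for $d=2$.* After reversing the direction of $u$ if necessary, $\det(a(u,\theta),a(u',\theta))>0$ for $u<u'$ in $J$. Put
$$b(s,\theta)=\int_s^\beta a(u,\theta)\,du-\int_\alpha^sa(u,\theta)\,du,\qquad W=(b_2,-b_1),$$
so that $y\cdot W=\det(y,b)$. We suppress $\theta$ from the notation. For $s<u$, not both endpoints of $J$,
$$\det(b(s),b(u))=2\det\Big(\int_\alpha^sa,\int_s^ua\Big)+2\det\Big(\int_s^ua,\int_u^\beta a\Big)>0.\tag{7}$$
Consider the estimator
$$\theta_{n+1}=\theta_n+\gamma_nW(u_n,\theta_n)\sum_{(i,j)\text{ in }Y_n}\partial_x\log\mathcal P_{ij}(u_n,q(u_n,\theta_n)).$$
Its mean field is $h=\tau eW$, and the Jacobian of $h_\nu$ at $\theta^*$ is $-\sum_u\nu(u)\tau Wa^{\top}$. The trace is negative, since $\det(a(u),b(u))>0$. For informative $\nu$ the determinant is positive, by (7) and the Cauchy–Binet formula. The estimator is thus locally stable.

Let $V(\theta)=\int_J|e(u)|\,du$, which is comparable to $|v|$. For $\theta\ne\theta^*$, the function $e$ has at most one zero $s\in J$, and that zero is simple. Put $s=\alpha$ if there is none. Then $-\nabla V=\int_J\mathrm{sign}(e)\,a\,du=\pm b(s)$, where $\pm e(u)$ has the sign of $u-s$ on $U$. By (7),
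$$-\nabla V\cdot h=\tau\,|e(u)|\,|\det(b(s),b(u))|.\tag{8}$$
This is positive whenever $u\in U$ and $e(u)\ne0$.

We have $|e|+|e'|\ge c|v|$ and $|e''|\le C|v|$ on $J$, so $\{u\in J:|e(u)|\le\delta\}$ has measure at most $C\delta/|v|$. Moving from $\theta$ to $\theta'$ changes the sign of $e$ only where $|e|\le C|\theta-\theta'|$. Hence $|\nabla V(\theta)-\nabla V(\theta')|\le C|\theta-\theta'|/|v|$, and $V^2$ has a Lipschitz gradient. A cutoff equal to one on $\Omega$ extends $V^2$ to a nonnegative function on $\mathbb R^2$ with the same property.

Under an exciting policy, $|v_n|\ge\delta$ implies that $|e_n|^2\ge\kappa\delta^2/2$ with conditional probability bounded below. By compactness, the conditional mean of (8) is then bounded below by a positive constant. Apply the Robbins–Siegmund lemma to $V^2(\theta_n)$, stopped on leaving $\Omega$. On the event of no exit, $V(\theta_n)$ converges, and its limit is zero because $\sum\gamma_n=\infty$.

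*A model that is not flat.* For bounded $\mathcal U$ and $\theta$ near $\theta^\circ=0$, take
$$q=\tfrac12+\sum_{i=1}^du^{i-1}\theta_i+u^{d+2}\theta_2^2 .$$
Flatness would give (5) for $u\in U$. At $\theta=0$, the vector $w=(-u,1,0,\dots,0)$ lies in $L(u,0)$. Equation (5) would then equate $2u^{d+2}$ on $U$ with a polynomial in $u$ of degree at most $d+1$, which is impossible. ∎

## NUMERICAL ILLUSTRATION

Consider a queue on $\{0,\dots,N\}$. It moves down with probability $1/2$ when it is not empty, moves up with probability $q/2$ when it is not full, and otherwise stays put. The operator sets two incentives $u\in[0,1]^2$, such as a discount and an advertising level, and
$$q(u,\theta)=\theta_3f(s),\qquad s=\theta_1u_1+\theta_2u_2 .$$
The sensitivities $\theta_1,\theta_2>0$ and the market size $\theta_3$ are unknown. We restrict attention to values with $0<q<1$.

Put $g=f'/f$ and $y=g(s)u$. Then $\nabla_\theta q=q\cdot(y,1/\theta_3)$. The map $u\mapsto y$ has Jacobian determinant $g(g+sg')$, so Lemma 4 applies to any positive analytic $f$ with $f'(0)\ne0$.

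For the linear response $f=1+s$, the level sets are planes in the coordinates $(\theta_1,\theta_2,1/\theta_3)$. For the exponential response $f=e^s$, they are planes in $(\theta_1,\theta_2,\log\theta_3)$. Corollary 6 applies to both.

The logit response $f=1/(1+e^{-s})$ behaves differently. A control is blind to $w$ when $y_1w_1+y_2w_2=-w_3/\theta_3$, and (4) then becomes
$$(w_3/\theta_3)^2\,(g'/g^2-1)=y_1z_1+y_2z_2+z_3/\theta_3 .$$
In an open set of attainable values of $y$, choose such a line with $w_3\ne0$ along which $\theta_1y_1+\theta_2y_2=sg(s)$ is not constant. Condition (d) requires $g'/g^2$ to be an affine function of $sg(s)$ on an interval of values of $s$. Here $g'/g^2=-e^s$ and $sg(s)=s/(1+e^s)$. An affine relation would extend analytically to all real $s$, which is impossible as $s\to\infty$. So the logit model is flat nowhere, and no region carries a locally stable, universal estimator.

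The mechanism can be checked by hand. Take $\theta^*=(\log3,\log3,2/3)$ and $\theta=(\log2,\log2,3/4)$.

| $u$ | $(1,0)$ | $(0,1)$ | $(1,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $q(u,\theta^*)$ | $1/2$ | $1/2$ | $3/5$ | $1/3$ |
| $q(u,\theta)$ | $1/2$ | $1/2$ | $3/5$ | $3/8$ |

At $\theta$, the gradients of $\log q$ for the first three controls are $(\frac13,0,\frac43)$, $(0,\frac13,\frac43)$ and $(\frac15,\frac15,\frac43)$. Their determinant is $-4/135$, so the uniform design on these controls is informative at $\theta$. Giving any positive weight to the fourth control yields a design that identifies the parameter. If that weight is small, the proof of Theorem 9 nevertheless gives a false maximum near $\theta$ that can trap the likelihood recursion.

## CONCLUSIONS

Under Assumptions 1–3, we have characterized the models that admit, near a given parameter value, a locally stable recursive estimator that is consistent under every exciting policy. They are the models whose level sets can all be straightened by one change of coordinates, and equation (4) recognizes them. For every other such model, false maxima occur at a distance of order $\sqrt\kappa$ from the true parameter. Excluding them for all designs then requires information at least of the order of the squared prior uncertainty.

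The characterization is local in the parameter and does not cover $m\ge d-1$. It also leaves room for schemes that search globally, restart, give up local stability for some informative designs, or rely on the behavior of one particular optimizer.
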